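\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Hoeffding's Inequality of Every Order without Independence, and Application in Tail Bounds and Strong Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoeffding's inequality needs only the mixed moments of degree at most one in each variable. We determine what degree $k$ gives. Let two random vectors in $[-1,1]^n$, with arbitrary dependence, have the same mixed moments of degree at most $k$ in each coordinate. We prove that their sums can be coupled so that they differ by more than $r$ with probability at most $C\exp\{-(r/(Ch))^{1+1/k}\}$, where $h=n^{1/(k+1)}/(k+1)$ and $C$ is absolute. The scale $h$ is optimal up to an absolute factor for all $n$ and $k$, and for fixed $k$ the power $1+1/k$ is optimal. If one of the vectors has independent coordinates and $k\ge2$ is fixed, the optimal scale drops to $n^{1/D}$ with $D=\lfloor 4(k+1)/3\rfloor$. We also show that every centered, uniformly bounded multiplicative system of order $k\ge2$ is almost surely approximated by a Brownian motion with error $O(n^{1/D}\ln^5 n)$, and that the exponent $1/D$ cannot be lowered. The first inequality extends to unequal intervals and unequal orders, which gives a sharp rule for selecting the order of each variable.
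\end{abstract}

\begin{IEEEkeywords}
Hoeffding's inequality, Azuma's inequality, higher order moments, multiplicative systems, strong approximation.
\end{IEEEkeywords}

\section{Introduction}

Hoeffding's inequality \cite{hoeffding} is a basic tool of information theory, statistics and machine learning. It uses only the range and the mean of each summand, and many authors have asked how much more can be said when higher order moments are known \cite{bj,prw,light,fan}. These works assume independence or a martingale structure. Here we assume neither, and ask how much the moments themselves say about the sum.

\subsection{Hoeffding's Inequality and Earlier Refinements}

Hoeffding bounds $e^{sx}$ by its chord, which is a polynomial of degree one. For this reason his inequality
\begin{equation}\label{azuma}
E\exp\Big\{s\sum_j X_j\Big\}\le \exp\Big\{\frac{s^2}{2}\sum_j L_j^2\Big\},\qquad |X_j|\le L_j,
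\end{equation}
holds as soon as every product of distinct $X_j$ has mean zero. This was observed by Azuma \cite{azuma}; see Karagulyan \cite{kara} for sharp extensions.

Fan \cite{fan}, building on Hertz \cite{hertz}, raises the chord of $e^{sx/k}$ to the $k$th power; a related use of Bernstein polynomials appears in \cite{prw}. This divides the exponent by $k$, at the cost of a prefactor for each summand. Fan then asks how the order $k_j$ of each summand should be selected. His majorant is a polynomial of degree $k$. So the argument uses independence only through the mixed moments of degree at most $k_j$ in the $j$th variable. We shall find the precision with which these moments determine the sum.

Let $X$ and $Y$ be random vectors in $\prod_{j=1}^n[-L_j,L_j]$, where $L_j>0$. Other intervals reduce to these by translation. We say that $X$ and $Y$ are \emph{matched to order} $\mathbf k=(k_1,\dots,k_n)$ if
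\begin{equation}\label{match}
E\prod_{j}X_j^{\alpha_j}=E\prod_j Y_j^{\alpha_j}\qquad\text{for all integers }0\le\alpha_j\le k_j .
\end{equation}
If all $k_j=k$, we say matched to order $k$. Infinite sequences are matched if all their initial segments are.

When the $Y_j$ are independent, $X$ is called a \emph{multiplicative system of order $k$} \cite{dis}. The orders $1$ and $2$ go back to Alexits \cite{alexits}. For order $2$ and related classes there are central limit theorems \cite{gap}, functional limit theorems \cite{fuk90} and rates in the central limit theorem \cite{ps,fuk91}. For $n=1$, condition (\ref{match}) is known to give Wasserstein distance $O(L_1/k)$ \cite{kv}. For large $n$, sums with matching moments are usually compared by Lindeberg's method (see \cite{cmu} for a recent higher order version). That method exchanges one summand at a time and needs conditional moments, which (\ref{match}) does not supply. To our knowledge the inequalities and the optimal exponents below are new.

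\subsection{Main Theorems}

Put $S=\sum_jX_j$ and $T=\sum_jY_j$. Realize $S$ and $T$ as their quantile functions evaluated at one uniform variable, and let $\Delta=|S-T|$ in this coupling. For integers $k_j\ge0$, define the function $N$ and the scale $h>0$ by
\begin{equation}\label{defN}
N(s)=\sum_{j=1}^n\Big(\frac{sL_j}{k_j+1}\Big)^{k_j+1},\qquad N(1/h)=1 .
\end{equation}
If all $k_j=k$, then $h=\|L\|_{k+1}/(k+1)$, where $\|L\|_p=(\sum_j L_j^p)^{1/p}$.

\begin{thm}\label{t1}
There is an absolute constant $C$ such that, whenever $X$ and $Y$ are matched to order $\mathbf k$,
\begin{equation}\label{main}
Ee^{s\Delta}\le C\exp\{N(Cs)\}\qquad\text{for all }s>0 .
\end{equation}
\end{thm}

\begin{cor}\label{c1}
If $X$ and $Y$ are matched to order $k\ge1$, then for all $t\in\mathbb R$ and $r>0$,
\begin{equation}\label{tail}
P(S\ge t+r)\le P(T\ge t)+C\exp\Big\{-\Big(\frac{(k+1)r}{C\|L\|_{k+1}}\Big)^{1+1/k}\Big\},
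\end{equation}
where $C$ is absolute.
\end{cor}

\textbf{Remark 1.} For $k=1$ and $Y=0$, this is the Hoeffding--Azuma inequality up to the value of $C$. In general $\|L\|_2$ is replaced by $\|L\|_{k+1}/(k+1)$, and the square by the conjugate power of $k+1$. The prefactor depends on neither $n$ nor $k$.

One might expect the same exponent for multiplicative systems, since their moments of order $k+1$ are also unknown. In fact the exponent is larger by about one third. For $k\ge2$, set
\begin{equation}\label{defD}
m=\Big\lfloor\frac{k+1}{3}\Big\rfloor,\qquad D=k+1+m=\Big\lfloor\frac{4(k+1)}3\Big\rfloor .
\end{equation}

\begin{thm}\label{t2}
Let $X$ and $Y$ be matched to order $k\ge2$, and let $Y_1,\dots,Y_n$ be independent. Then, with $C_k$ depending only on $k$,
\begin{equation}\label{main2}
Ee^{s\Delta}\le C_k\exp\{C_ks^D\|L\|_D^D\}\qquad\text{for all }s>0 .
\end{equation}
\end{thm}

The same exponents govern the whole path of partial sums $S_n=\sum_{j\le n}X_j$ and $T_n=\sum_{j\le n}Y_j$.

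\begin{thm}\label{t3}
Let $(X_j)$ and $(Y_j)$ be infinite sequences in $[-1,1]$, matched to order $k\ge1$.

(i) They can be coupled so that $S_n-T_n=O(n^{1/(k+1)}\ln^5n)$ almost surely.

(ii) If $k\ge2$ and the $Y_j$ are independent, they can be coupled so that $S_n-T_n=O(n^{1/D}\ln^5n)$ almost surely. If also $EX_j=0$ for all $j$, then $(X_j)$ can be coupled with a standard Brownian motion $W$ so that
\begin{equation}\label{asip}
S_n=W(\operatorname{Var}S_n)+O(n^{1/D}\ln^5n)\quad\text{almost surely.}
\end{equation}
\end{thm}

The last theorem shows that these exponents are best possible. In (ii)--(iv) all $L_j=1$, and $c_k,C_k>0$ depend only on $k$.

\begin{thm}\label{t4}
(i) For every $n$, $L$ and $\mathbf k$ there is a pair matched to order $\mathbf k$ such that $E\min\{h,|S-T|\}\ge h/11$ in every coupling.

(ii) For $k\ge1$, $n\ge C_k$ and $0<r\le c_kn$, there are a pair matched to order $k$ and a number $t$ such that
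\[
P(T\ge t)=0,\qquad P(S\ge t+r)\ge c_k\exp\{-C_k(r^{k+1}/n)^{1/k}\}.
\]

(iii) For $k\ge2$ and $n\ge C_k$ there is a pair matched to order $k$, with i.i.d.\ centered $Y_j$, such that $E\min\{1,n^{-1/D}|S-T|\}\ge c_k$ in every coupling. The same bound holds with $T$ replaced by a centered normal variable of the same variance.

(iv) The error cannot be replaced by $o(n^{1/(k+1)})$ in Theorem \ref{t3}(i), or by $o(n^{1/D})$ in either statement of Theorem \ref{t3}(ii).
\end{thm}

For $L_j=1$ and fixed $k$, the worst case orders of $E\Delta$ are therefore as follows.
\[
\begin{array}{l|ccccc}
k&2&3&4&5&8\\ \hline
\text{arbitrary pair}&n^{1/3}&n^{1/4}&n^{1/5}&n^{1/6}&n^{1/9}\\
Y\text{ independent}&n^{1/4}&n^{1/5}&n^{1/6}&n^{1/8}&n^{1/12}
\end{array}
\]

Section II proves Theorems \ref{t1} and \ref{t2}. Section III derives the tail bounds and Theorem \ref{t3}. Section IV treats the selection of the orders and proves Theorem \ref{t4}. Section V concludes.

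\section{The Proofs of the Main Inequalities}

We write $\sigma(x)=\sum_jx_j$ and $e_k(w)=\sum_{l\le k}w^l/l!$. A polynomial in $x$ is \emph{admissible} if its degree in $x_j$ is at most $k_j$ for every $j$. Constants $c,C>0$ may change from line to line.

Replacing $e^{z\sigma(x)}$ by a product of polynomials is a classical step in central limit theorems; see McLeish \cite{mcleish}. We use such a product to build an admissible kernel that is nearly a probability density concentrated around $\sigma(x)$.

\subsection{Three Lemmas}

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

\begin{lem}\label{l1}
Let $\psi$ be analytic on $|z|\le4$ and real on the real axis, with $\psi(0)=0$ and $|\psi|\le\Lambda$. For $p\ge1$ put
\[
\nu(y)=\frac1{2\pi}\int\chi(\theta)\exp\{-p\theta^2/2+\psi(i\theta)-i\theta y\}\,d\theta .
\]
Then $\nu$ is real, $\int\nu=1$, and, with absolute constants,
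\begin{equation}\label{neg}
\nu_-(y)+1_{\{|y|>p/5\}}|\nu(y)|\le Ce^{2\Lambda-cp}(1+|y|)^{-3},
\end{equation}
where $\nu_-=\max\{-\nu,0\}$.
\end{lem}

\begin{IEEEproof}
The first two assertions follow from Fourier inversion. Cauchy's estimates for $e^\psi$ and six integrations by parts give
\begin{equation}\label{crude}
|\nu(y)|\le Cp^6e^{\Lambda}(1+|y|)^{-6}.
\end{equation}
This proves (\ref{neg}) if $\Lambda>p/100$. Assume now that $\Lambda\le p/100$. Then $|\psi'|\le p/100$ and $|\psi''|\le p/50$ on $|z|\le3$.

Put $\Psi(z)=pz^2/2+\psi(z)$. Let $\lambda\in[-1/4,1/4]$, and suppose that $|y|\le p/5$ or $\lambda y\ge0$. Move the segment $[-i,i]$ to $[\lambda-i,\lambda+i]$. On the two horizontal segments,
\[
\operatorname{Re}(\Psi(z)-zy)\le-\tfrac{15}{32}p+\tfrac1{100}p+\tfrac1{20}p\le-p/3 .
\]
The part $1\le|\theta|\le2$ of the original integral is also $O(e^{-p/3})$. Hence
\begin{equation}\label{shift}
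\nu(y)=\frac1{2\pi}\int_{-1}^1e^{\Psi(\lambda+i\theta)-(\lambda+i\theta)y}\,d\theta+O(e^{-p/3}).
\end{equation}

If $|y|>p/5$, take $\lambda=\operatorname{sgn}(y)/5$. The exponent in (\ref{shift}) has real part at most $p/50+p/100-p/25=-p/100$. So $|\nu(y)|\le Ce^{-p/100}$.

If $|y|\le p/5$, choose $\lambda\in[-1/4,1/4]$ with $\Psi'(\lambda)=y$. This is possible because $\pm\Psi'(\pm1/4)>p/5$. The integrand is then a positive constant times $e^{-p\theta^2/2+\epsilon(\theta)}$, where $|\epsilon(\theta)|\le p\theta^2/100$. Since $\operatorname{Re}e^\epsilon\ge2-e^{|\epsilon|}$ and
\[
\int_{-1}^1e^{-0.49p\theta^2}d\theta\le(0.98)^{-1/2}\int_{-1}^1e^{-p\theta^2/2}d\theta ,
\]
the integral has positive real part. So $\nu_-(y)\le Ce^{-p/3}$.

In both cases the left side of (\ref{neg}) is at most $Ce^{-p/100}$. The geometric mean of this bound and (\ref{crude}) gives (\ref{neg}).
\end{IEEEproof}

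\begin{lem}\label{l2}
Let $X,Y$ be matched to order $\mathbf k$, and let $R>0$. Let $F(z,x)$ be an admissible polynomial in $x$ whose coefficients are analytic on $|z|\le4R$. Suppose that for every $x\in\prod_j[-L_j,L_j]$,
\[
F(z,x)=\exp\{z\sigma(x)+\psi_x(z)\},\qquad |\psi_x(z)|\le\Lambda(x)\qquad(|z|\le4R).
\]
Here $\psi_x$ is analytic, real on the real axis and zero at $0$, and $\Lambda$ is continuous. Then, with absolute constants $c_0$ and $C$,
\[
Ee^{c_0R\Delta}\le CA,\qquad A=Ee^{2\Lambda(X)}+Ee^{2\Lambda(Y)} .
\]
\end{lem}

\begin{IEEEproof}
By scaling, assume $R=1$. Fix $p\ge1$, put $r=p/5$, and let $\nu_x$ be the function of Lemma \ref{l1} for $\psi_x$. Then
\[
\nu_x(y-\sigma(x))=\frac1{2\pi}\int\chi(\theta)e^{-p\theta^2/2-i\theta y}F(i\theta,x)\,d\theta
\]
is admissible in $x$. By (\ref{match}) and Fubini's theorem, $H_t(x)=\int_{t-\sigma(x)}^\infty\nu_x$ satisfies $EH_t(X)=EH_t(Y)$.

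Consider the three cases $u<-r$, $-r\le u<r$ and $u\ge r$. From (\ref{neg}) and $\int\nu_x=1$ we get
\[
1_{\{u<-r\}}-\varepsilon_x(u)\le\int_u^\infty\nu_x\le1_{\{u<r\}}+\varepsilon_x(u),\qquad
\varepsilon_x(u)=\frac{Ce^{2\Lambda(x)-cp}}{(1+(|u|-r)_+)^2}.
\]
Therefore
\[
P(S>t+r)-P(T>t-r)\le E\varepsilon_X(t-S)+E\varepsilon_Y(t-T).
\]
In the quantile coupling the two events on the left are nested. So the positive part of the left side equals $P(T+r\le t<S-r)$. Integrating over $t$ gives
\[
E(S-T-2r)_+\le CpAe^{-cp}.
\]
The same holds with $S$ and $T$ exchanged. Thus $P(\Delta>p+1)\le CAe^{-cp/2}$ for all $p\ge1$. Since $A\ge2$, the lemma follows with $c_0=c/4$.
\end{IEEEproof}

The third lemma is a Pad\'e type approximation. Put $\rho=k+1-m$, and note that $2\rho\ge D$.

\begin{lem}\label{l3}
For $k\ge2$ there are a real polynomial $\Pi$ of degree at most $k$ and a real polynomial $q(w)=\sum_{l=\rho}^kc_lw^l$ such that, as $w\to0$,
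\[
e^{-w}\Pi(w)=1+q(w)+O(w^D),\qquad \ln\big(e^{-w}\Pi(w)\big)=q(w)+O(w^D).
\]
\end{lem}

\begin{IEEEproof}
Write $(a)_l=a(a-1)\cdots(a-l+1)$. The coefficient of $w^a$ in $e^w(1+q(w))$ is
\[
\frac1{a!}\Big(1+(a)_\rho\sum_{l=\rho}^kc_l\,(a-\rho)_{l-\rho}\Big).
\]
As the $c_l$ vary, the sum runs through all polynomials in $a$ of degree at most $m-1$. By interpolation we can make the coefficient vanish at the $m$ points $a=k+1,\dots,D-1$. Let $\Pi$ be the Taylor polynomial of degree $k$ of $e^w(1+q(w))$. This gives the first formula. The second follows because $q^2=O(w^{2\rho})$ and $2\rho\ge D$.
\end{IEEEproof}

\subsection{An Observation for $k=2$}

The following comparison explains the two exponents; it is not needed in the proofs. We have
\[
\ln(1+w+w^2/2)=w-w^3/6+O(w^4),\qquad \ln(1+w+w^2/3)=w-w^2/6+O(w^4).
\]
With $w=zx_j$, the first polynomial leaves the error $z^3\sum x_j^3$. This is bounded only for $|z|\lesssim n^{-1/3}$. The second leaves $z^2\sum x_j^2$, which looks worse. In a multiplicative system, however, $\sum X_j^2$ stays within order $\sqrt n$ of its mean, and the mean can be divided out. This allows $|z|\lesssim n^{-1/4}$. For general $k$, the errors $nz^{k+1+m}$ and $\sqrt n\,z^{k+1-m}$ balance at $m=(k+1)/3$.

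\subsection{Proof of Theorem \ref{t1}}

\begin{IEEEproof}
Put $R=s/c_0$, $d_j=k_j+1$ and $w_j=4RL_j/d_j$. We apply Lemma \ref{l2} to $F=\prod_jF_j$, with $F_j=\exp\{zx_j+\psi_j\}$ chosen as follows.

If $w_j\le1/15$, take $F_j=e_{k_j}(zx_j)$. We have the identity
\[
e^{-w}e_k(w)=1-\int_0^we^{-u}\frac{u^k}{k!}\,du .
\]
Together with $d!\ge(d/e)^d$, it gives, for $|z|\le4R$,
\[
|e^{-zx_j}F_j-1|\le(e^{1+w_j}w_j)^{d_j}\le(3w_j)^{d_j}\le1/5 .
\]
So the principal logarithm satisfies $|\psi_j|\le2(3w_j)^{d_j}\le(30w_j)^{d_j}$.

If $w_j>1/15$, take $F_j=1$ and $\psi_j=-zx_j$. Since $30w_j>2$, we again have $|\psi_j|\le d_jw_j\le(30w_j)^{d_j}$.

We may therefore take for $\Lambda$ the constant $\sum_j(30w_j)^{d_j}$. Then $2\Lambda\le N(240R)$, and (\ref{main}) follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t2}}

\begin{IEEEproof}
Constants now depend on $k$. Choose $w_0\in(0,1]$ so that the second formula of Lemma \ref{l3} holds on $|w|\le w_0$. Put $R=s/c_0$, $w_j=4RL_j$ and $J=\{j:w_j\le w_0\}$. Take
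\[
F(z,x)=\prod_{j\in J}\Pi(zx_j)\,e^{-Eq(zX_j)},\qquad V_l(x)=\sum_{j\in J}(x_j^l-EX_j^l).
\]
For $j\notin J$ we have $|zx_j|\le w_j\le Cw_j^D$. So Lemma \ref{l2} applies with
\[
\Lambda(x)=\sum_{l=\rho}^k|c_l|(4R)^l|V_l(x)|+C\sum_jw_j^D .
\]
Fix $l\le k$. The variables $X_j^l-EX_j^l$ are bounded by $2L_j^l$, and products of distinct ones have mean zero. By (\ref{azuma}), for every $u>0$,
\[
E\exp\{u(4R)^l|V_l(X)|\}\le2\exp\Big\{2u^2\sum_{j\in J}w_j^{2l}\Big\}.
\]
For $l\ge\rho$ and $j\in J$ we have $w_j^{2l}\le w_j^D$. H\"older's inequality now gives $Ee^{2\Lambda(X)}\le2\exp\{C\sum_jw_j^D\}$. The same bound holds for $Y$, and (\ref{main2}) follows.
\end{IEEEproof}

\section{Applications in Tail Bounds and Strong Approximation}

\subsection{Tail Bounds}

\begin{IEEEproof}[Proof of Corollary \ref{c1}]
We have $P(S\ge t+r)\le P(T\ge t)+P(\Delta>r)$. By Theorem \ref{t1} and Markov's inequality,
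\[
P(\Delta>r)\le C\exp\{(Csh)^{k+1}-sr\}.
\]
Choose $s$ with $(Csh)^k=r/(2Ch)$. The exponent becomes $-(r/(2Ch))^{1+1/k}$.
\end{IEEEproof}

Under the assumptions of Theorem \ref{t2}, the same computation gives
\begin{equation}\label{tail2}
P(S\ge t+r)\le P(T\ge t)+C_k\exp\Big\{-\Big(\frac r{C_k\|L\|_D}\Big)^{D/(D-1)}\Big\}.
\end{equation}
Thus any tail bound for independent sums, including the exact tail of $T$, carries over to multiplicative systems. The price is a shift of the threshold and the additive term in (\ref{tail2}). For $L_j=1$ and a fixed additive error the shift is $O(n^{1/D})$. At a fixed level, Chernoff's method loses order $\sqrt n$ in the threshold even for a normal sum.

\subsection{Proof of Theorem \ref{t3}}

We add noise with bounded spectrum to the sums over dyadic intervals. Dyadic schemes go back to \cite{kmt}, and noise of this kind is used for strong approximation in \cite{gouezel}. Our noise must also dominate its own derivatives.

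\begin{lem}\label{l4}
There is a probability density $K$, with Fourier transform supported in $[-1,1]$, such that $0<K(y)\le Ce^{-c\sqrt{|y|}}$ and $|K^{(a)}|\le K$ for all $a\ge0$.
\end{lem}

\begin{IEEEproof}
Take a real even cutoff of Gevrey order $3/2$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Its inverse Fourier transform $\varphi$ satisfies $|\varphi|+|\varphi'|\le Ce^{-c|y|^{2/3}}$. Put $w(y)=e^{-\sqrt{|y|}}$ and $K_0=\varphi(\cdot/4)^2*w$.

Since $e^{-\sqrt{|u|}}\le w(y-u)/w(y)\le e^{\sqrt{|u|}}$, the ratio $K_0/w$ lies between two positive constants. For the same reason, $K_0*|\varphi'|\le C_0K_0$ for some $C_0\ge1$. The spectrum of $K_0$ lies in $[-1/2,1/2]$, so $K_0=K_0*\varphi$. Hence $K_0^{(a)}=K_0*(\varphi')^{*a}$ and $|K_0^{(a)}|\le C_0^aK_0$. Take $K$ proportional to $K_0(\cdot/C_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t3}]
Let $d=k+1$ in case (i) and $d=D$ in case (ii). Constants depend on $k$.

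For $g\ge1$, let $\mathcal I_g$ be the family of dyadic subintervals of the block $\{2^{g-1},\dots,2^g-1\}$. It has fewer than $2^g$ members, and each index in the block lies in exactly $g$ of them. Put $\tau_g=2^{-g/d}g^{-2}$, and for $I\in\mathcal I_g$ define
\[
Z_I=\tau_g\sum_{j\in I}X_j+\eta_I,\qquad Z'_I=\tau_g\sum_{j\in I}Y_j+\eta'_I .
\]
The noise variables have density $K$ and are independent of each other and of $X,Y$.

\emph{Claim.} The total variation distance between the laws of $(Z_I)_{I\in\mathcal I_g,\,g\ge g_0}$ and $(Z'_I)_{I\in\mathcal I_g,\,g\ge g_0}$ tends to $0$ as $g_0\to\infty$.

It suffices to bound the distance for $g_0\le g\le g_1$, uniformly in $g_1$. Let $\mathcal K(y)=\prod_IK(y_I)$. For a power series $H$ in the partial derivatives $\partial_I$, let $\|H\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. By Lemma \ref{l4} and Bernstein's inequality for band-limited functions,
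\begin{equation}\label{op}
|H\mathcal K|\le\|H\|\,\mathcal K,\qquad \|Hf\|_1\le\|H\|\,\|f\|_1
\end{equation}
for every integrable $f$ with spectrum in the cube $\prod_I[-1,1]$.

For $j$ in block $g$, put $z_j=-\tau_g\sum_{I\ni j}\partial_I$ and $t_j=\|z_j\|=g\tau_g$. Then
\[
\sum_jt_j^d\le\varepsilon:=\sum_{g\ge g_0}g^{-2}.
\]
The conditional density of $(Z_I)$ given $X=x$ is the translate $\exp\{\sum x_jz_j\}\mathcal K$.

Suppose that $F_x=\exp\{\sum x_jz_j\}H_x$ is admissible in $x$. Then $EF_X\mathcal K=EF_Y\mathcal K$. By translation invariance, the distance in the claim is at most
\begin{equation}\label{tv}
E\|(H_X-1)\mathcal K\|_1+E\|(H_Y-1)\mathcal K\|_1 .
\end{equation}

In case (i), take $F_x=\prod_je_k(x_jz_j)$. Then $\|H_x-1\|\le\prod_j(1+Ct_j^{d})-1\le C\varepsilon$, which proves the claim.

In case (ii), take $F_x=\prod_j\Pi(x_jz_j)(1-Eq(X_jz_j))$ and put $\xi_{jl}=x_j^l-EX_j^l$. By Lemma \ref{l3} and $2\rho\ge D$, for large $g_0$ we can write
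\[
H_x=B_xU_x,\qquad U_x=\prod_j\Big(1+\sum_{l=\rho}^kc_l\xi_{jl}z_j^l\Big),\qquad \|B_x-1\|\le C\varepsilon .
\]
Here $B_x$ is a product of factors within $Ct_j^D$ of $1$ in norm. By (\ref{op}),
\[
\|(H_x-1)\mathcal K\|_1\le C\varepsilon+C\|(U_x-1)\mathcal K\|_1 .
\]
For fixed $y$, the quotient $((U_x-1)\mathcal K)(y)/\mathcal K(y)$ has the form
\begin{equation}\label{chaos}
\sum_{J\ne\emptyset}\ \sum_{(l_j)\in\{\rho,\dots,k\}^J}a_{J,l}\prod_{j\in J}\xi_{jl_j},\qquad|a_{J,l}|\le\prod_{j\in J}Ct_j^{\rho},
\end{equation}
where the coefficients do not depend on $x$.

We now put $x=X$ and pass to independent variables, in the spirit of \cite{kara}. Given $X$, choose independent vectors $\hat\xi_j=(\hat\xi_{jl})_{l=\rho}^k$. The vector $\hat\xi_j$ equals $\pm2m$ times the $l$th unit vector with probability $(1\pm\xi_{jl}/2)/(2m)$. Then $E[\hat\xi_{jl}\mid X]=\xi_{jl}$. So (\ref{chaos}) is the conditional expectation of the same expression in $\hat\xi$.

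These probabilities are polynomials of degree at most $k$ in $X_j$, with mean $1/(2m)$. Since $X$ is multiplicative of order $k$, the $\hat\xi_j$ are unconditionally independent and uniform on their $2m$ values. The products $\prod_{j\in J}\hat\xi_{jl_j}$ are therefore orthogonal, with second moments $(4m)^{|J|}$. Thus (\ref{chaos}) has mean absolute value at most
\[
\Big(\prod_j(1+Ct_j^{2\rho})-1\Big)^{1/2}\le C\sqrt\varepsilon .
\]
Integrate against $\mathcal K(y)\,dy$, and argue in the same way for $Y$. This bounds (\ref{tv}) by $C\sqrt\varepsilon$ and proves the claim.

We use Goldstein's theorem \cite{goldstein}. It states that two random sequences in a Polish space have a coupling in which, for every $g_0$, the probability that they differ at some index $g\ge g_0$ equals the total variation distance between their tails from $g_0$. So we can arrange that, almost surely, $Z_I=Z'_I$ in all large blocks. Attach $(X,\eta)$ and $(Y,\eta')$ to this coupling by their conditional laws.

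By the Borel--Cantelli lemma, $\max_{I\in\mathcal I_g}(|\eta_I|+|\eta'_I|)=O(g^2)$ almost surely. An initial segment of block $g$ is a disjoint union of at most $g$ members of $\mathcal I_g$. The sum of $X_j-Y_j$ over it is thus $O(g^3/\tau_g)=O(g^52^{g/d})$. Summing over the blocks gives $S_n-T_n=O(n^{1/d}\ln^5n)$.

For (\ref{asip}) we use Sakhanenko's theorem \cite{sakh}. For $p>2$, independent centered variables $Y_j$ can be coupled with independent centered normal variables $\gamma_j$ of the same variances so that
\[
E\max_a\Big|\sum_{j\le a}(Y_j-\gamma_j)\Big|^p\le C_p\sum_jE|Y_j|^p .
\]
Apply this independently in each block, with $p=2D$. The maximum in block $g$ exceeds $2^{g/D}$ with probability $O(2^{-g})$. Hence $T_n=W(\operatorname{Var}T_n)+O(n^{1/D})$ almost surely. Since $\operatorname{Var}T_n=\operatorname{Var}S_n$, joining the two couplings completes the proof.
\end{IEEEproof}

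\emph{Example 1.} Let $n_j$ be positive integers with $n_{j+1}/n_j\ge k+1$, where $k\ge2$. The functions $\cos2\pi n_jx$ on $[0,1]$ form a multiplicative system of order $k$ \cite{dis}, and so does every rearrangement of them. Hence, in any fixed order of the terms, the partial sums can be coupled with $W(n/2)$ with error $O(n^{1/D}\ln^5n)$. In the natural order, an error $O(n^{1/2-\lambda})$ for some $\lambda>0$ is classical for all Hadamard gaps \cite{phst}. Here the exponent tends to $0$ as the gap ratio grows.

\section{Selection of the Orders and Optimality}

\subsection{The Selection Rule}

Take $s=1/(Ch)$ in Theorem \ref{t1} and apply Jensen's inequality. With Theorem \ref{t4}(i), this gives
\begin{equation}\label{two}
h/11\le\sup E\Delta\le Ch ,
\end{equation}
where the supremum is over all pairs matched to order $\mathbf k$. So, up to an absolute factor in $h_0$, the moments determine the sum to precision $h_0$ if and only if
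\begin{equation}\label{rule}
\sum_{j=1}^n\Big(\frac{L_j}{(k_j+1)h_0}\Big)^{k_j+1}\le1 .
\end{equation}

\emph{Example 2.} Condition (\ref{rule}) requires $k_j+1\ge L_j/h_0$. It holds if $k_j+1\ge\max\{eL_j/h_0,\ln n\}$ for all $j$. For long intervals this is the proportionality to the length that Fan \cite{fan} obtained by optimizing an upper bound. Short intervals behave differently. If all $L_j=h_0$, the least common order satisfies $k\sim\ln n/\ln\ln n$.

\begin{IEEEproof}[Proof of Theorem \ref{t4}(i)]
The construction is an average of Riesz products. Put $d_j=k_j+1$. Let $\pi_j$ give mass $2^{-d_j}\binom{d_j}a$ to the point $L_j(2a/d_j-1)$ for $0\le a\le d_j$. Let $\omega_j$ be the same measure with signs $(-1)^a$. Then $\omega_j$ annihilates polynomials of degree at most $k_j$, and
\[
\Big|\int e^{i\theta x}d\omega_j\Big|=\epsilon_j:=|\sin(\theta L_j/d_j)|^{d_j}.
\]
Since $L_j/d_j\le h$, at $\theta=\pi/(2h)$ we have $\sum\epsilon_j\ge N(1/h)=1$. Choose $\theta\in(0,\pi/(2h)]$ with $\sum\epsilon_j=1$. Multiply each $\omega_j$ by a unimodular constant so that $\int e^{i\theta x}d\omega_j=\epsilon_j$.

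For $|\zeta|=1$, the measure $\mu_{j,\zeta}=\pi_j+\operatorname{Re}(\bar\zeta e^{i\theta x}\omega_j)$ is nonnegative and has mass $1+\epsilon_j\operatorname{Re}\zeta$. With $d\zeta$ the uniform probability on the circle, define the complex measure
\[
G=e^{-i\theta\sigma(x)}\int\zeta\,\bigotimes_j\mu_{j,\zeta}\,d\zeta .
\]
For $\alpha\le k_j$, the coefficient of $\bar\zeta$ in $\int x^\alpha e^{-i\theta x}d\mu_{j,\zeta}$ is $\frac12\int x^\alpha d\omega_j=0$. So this integral is a polynomial in $\zeta$, and $G$ annihilates every admissible polynomial.

The total variation of $G$ is at most $\prod(1+\epsilon_j)\le e$. Also
\[
\int e^{i\theta\sigma}dG=\int\zeta\prod_j\Big(1+\epsilon_j\frac{\zeta+\bar\zeta}2\Big)d\zeta\ge\frac12\sum_j\epsilon_j=\frac12 ,
\]
because the product has nonnegative Fourier coefficients. Hence $|\int f(\sigma)\,dG'|\ge1/4$, where $(f,G')$ is either $(\cos\theta\,\cdot,\operatorname{Re}G)$ or $(\sin\theta\,\cdot,\operatorname{Im}G)$.

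The positive and negative parts of $G'$ have the same mass, at most $e/2$. Normalized, they are the laws of a matched pair with $|Ef(S)-Ef(T)|\ge1/(2e)$. Since $|f(S)-f(T)|\le(2/h)\min\{h,|S-T|\}$ and $4e<11$, the assertion follows.
\end{IEEEproof}

\subsection{The Power in the Tail Bound}

From now on constants depend on $k$, and $n$ is large. We work on the alphabet $\{0,\dots,d\}$, which is finally mapped affinely onto $[-1,1]$. For a letter $a$ and a word $x$ put
\[
b(a)=\Big(\binom a1,\dots,\binom ad\Big),\qquad M(x)=\sum_jb(x_j)\in\mathbb Z^d .
\]
Thus $M_1=\sigma(x)$. The letter counts and $(n,M)$ determine each other by a unitriangular integer matrix.

Let $\beta$ be the mean of $b$ under the uniform law. Choose $\delta>0$ so that every vector within $3\delta$ of $\beta$, in the maximum norm, is the mean of $b$ under a law with all probabilities at least $1/(2d+2)$. Then every $M\in\mathbb Z^d$ with $|M/n-\beta|_\infty\le3\delta$ is attained by a word of length $n$. We identify a function $G(M)$ with the exchangeable signed measure that spreads the mass $G(M)$ evenly over these words.

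\begin{lem}\label{l5}
Suppose $\sum_{a=0}^d\omega_aa^\alpha=0$ for $0\le\alpha\le k$, and let $\Psi$ be supported in $|M/n-\beta|_\infty\le2\delta$. Then $G(M)=\sum_a\omega_a\Psi(M-b(a))$ annihilates every polynomial of degree at most $k$ in each variable.
\end{lem}

\begin{IEEEproof}
For large $n$, $\Psi$ defines a signed measure on words of length $n-1$. Its product with $\omega$ annihilates these polynomials. The average of this product over all permutations of the coordinates is $G$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t4}(ii)]
Take $d=k+1$, $\omega_a=(-1)^{d-a}\binom da$ and $\theta=(A/n)^{1/d}$, with a constant $A$ chosen below. Put
\[
v=\theta(M_1-n\beta_1),\qquad u=\delta^{-1}(M_l/n-\beta_l)_{l=2}^d,\qquad\Psi=\chi_1(v)\,(1-v-|u|^2)_+^d .
\]
Here $|u|$ is the Euclidean norm, and $\chi_1$ is smooth, zero on $(-\infty,-1]$ and one on $[-1/2,\infty)$. Let $G$ be as in Lemma \ref{l5}.

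Subtracting $b(a)$ changes $v$ by $-a\theta$ and $u$ by $O(1/n)$. So $G$ is a $d$th difference in $v$ with step $\theta$, up to an error $O(1/n)$. Hence $|G|=O(1/n)$. Its support has $O(n^{d-1}/\theta)$ points.

Now take a point $M$ with $v\ge0$ and $|u|\le2$; if $|u|>2$, then $G(M)=0$. Let $\lambda$ be the value of $1-v-|u|^2$ at $M-b(d)$. Then
\[
G(M)=\sum_{a=0}^d(-1)^a\binom da(\lambda-a\theta+\epsilon_a)_+^d,\qquad\epsilon_0=0,\quad|\epsilon_a|\le C/n,
\]
where $C$ does not depend on $A$.

If $\lambda\le\theta/2$, only the term $a=0$ can be nonzero, so $G(M)\ge0$. If $\lambda>\theta/2$, the sum without the $\epsilon_a$ equals
\[
d!\,\theta^dP\big(\theta(U_1+\dots+U_d)\le\lambda\big)\ge(\theta/2)^d ,
\]
where the $U_a$ are independent and uniform on $[0,1]$. The $\epsilon_a$ change the sum by at most $C'/n$, with $C'$ independent of $A$. Taking $A=2^d(C'+1)$ gives $G(M)\ge1/n$. This applies in particular to the points with $1/4\le v\le1/2$ and $|u|\le1/2$, and there are at least $cn^{d-1}/\theta$ of them.

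Let $X$ and $Y$ have the normalized positive and negative parts of $G$ as their laws. They are matched to order $k$, and
\[
P(T\ge n\beta_1)=0,\qquad P(S\ge n\beta_1+cn^{1/d})\ge c .
\]
Now concatenate $p$ independent copies of this construction, each of length $\lfloor n/p\rfloor$, and fill the remaining coordinates with constants. This is possible for $1\le p\le c'n$. For a suitable $t$ we get
\[
P(T\ge t)=0,\qquad P(S\ge t+cp^{k/d}n^{1/d})\ge c^p .
\]
Choose $p=\lceil C(r^{d}/n)^{1/k}\rceil$. This is at most $c'n$ when $r\le c_kn$ and $n$ is large.
\end{IEEEproof}

\subsection{The Exponent $D$}

\begin{IEEEproof}[Proof of Theorem \ref{t4}(iii)]
Take $d=D$ and $\theta=n^{-1/D}$, and let the $Y_j$ be independent and uniform on the alphabet. We construct $X$, matched with $Y$ to order $k$, such that $|Ee^{i\theta S}|\ge c$. This suffices. Indeed $n\theta^2\to\infty$, so $Ee^{i\theta T}\to0$, also for a normal variable of the same variance, while $|e^{i\theta S}-e^{i\theta T}|\le2\min\{1,\theta|S-T|\}$.

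Use the coordinates
\[
v_l=(M_l-n\beta_l)/\sqrt n\quad(1\le l\le k),\qquad u_l=M_l/n-\beta_l\quad(k<l\le D).
\]

\emph{Step 1: a multiplicative system with a wide spread.} Choose $u'$ uniformly in $[-2\delta,2\delta]^{D-k}$. Given $u'$, draw $n$ independent letters from the law under which $b$ has mean $\beta+(0,\dots,0,u')$. Call the resulting law $\mu$. The first $k$ moments of a letter do not depend on $u'$. So $\mu$ is matched with $Y$ to order $k$.

Consider a point $M$ with $|v|_\infty\le3$ and $|u|_\infty\le3\delta/2$. If $|u'-u|_\infty\le n^{-1/2}$, Stirling's formula shows that $M$ has conditional probability at least $cn^{-D/2}$. Averaging over $u'$ gives
\begin{equation}\label{base}
\mu(M)\ge c\kappa,\qquad\kappa=n^{k/2-D}.
\end{equation}

\emph{Step 2: a perturbation that preserves the moments.} The set
\[
\mathcal L=\{0,\dots,k-m\}\cup\{k+1,\dots,D\}
\]
has $k+2$ elements. Let $\gamma_l$, $l\in\mathcal L$, be the divided difference weights on $\mathcal L$, scaled so that $\gamma_0=1$. They annihilate polynomials in $l$ of degree at most $k$. Hence $\sum_l\gamma_lw^l$ is divisible by $(w-1)^{k+1}$.

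Let $\nabla$ be the forward difference in $M_1$, and write
\[
\sum_{l\in\mathcal L}\gamma_l\nabla^{D-l}\big((1+\nabla)y-1\big)^l=\sum_{a=0}^D\omega_a(\nabla)\,y^a .
\]
By homogeneity, the left side is divisible by the $(k+1)$th power of
\[
(1+\nabla)y-1-\nabla=(1+\nabla)(y-1).
\]
So the coefficients of each power of $\nabla$ in $(\omega_a(\nabla))_a$ satisfy the hypothesis of Lemma \ref{l5}. Consequently, if $\Psi$ is supported in $|M/n-\beta|_\infty\le\delta$, then
\begin{equation}\label{G}
G(M)=\sum_a\big(\omega_a(\nabla)\Psi\big)(M-b(a))=\sum_{l\in\mathcal L}\gamma_l\,(\nabla^{D-l}\mathcal D_l\Psi)(M)
\end{equation}
annihilates every polynomial of degree at most $k$ in each variable. Here
\[
\mathcal D_l\Psi(M)=\sum_a(-1)^{l-a}\binom la\Psi\Big(M_1,M_2-\binom a2,\dots,M_D-\binom aD\Big).
\]
The second equality in (\ref{G}) holds because $(1+\nabla)^a$ cancels the shift of $M_1$ by $a$.

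Take $\Psi=n\kappa\,\Psi_1\Psi_2$, with $\chi$ as in Section II and
\[
\Psi_1=\chi(v_1)\cos\theta M_1,\qquad \Psi_2=\prod_{l=2}^k\chi(v_l)\prod_{l=k+1}^D\chi(2u_l/\delta).
\]
Since $\theta\ge n^{-1/2}$, we have $|\nabla^a\Psi_1|\le C\theta^a$ for $a\le D$. Also $\mathcal D_0$ is the identity and $\mathcal D_1=0$. For $l\ge2$, Taylor's formula and the identity $\sum_a(-1)^{l-a}\binom la\binom a{l'}=1_{\{l=l'\}}$ give
\[
\mathcal D_l\Psi_2=-\partial\Psi_2/\partial M_l+O(1/n).
\]
This is $O(n^{-1/2})$ for $l\le k$ and $O(1/n)$ for $l>k$.

We can now bound each term $\nabla^{D-l}\Psi_1\cdot\mathcal D_l\Psi_2$.
\begin{itemize}
\item For $l=0$ it is $O(\theta^D)=O(1/n)$.
\item For $l>k$ it is $O(1/n)$.
\item For $2\le l\le k-m$ it is $O(\theta^{D-l}n^{-1/2})$. This is $O(1/n)$, because $3m\ge k-1$ gives $k-m\le D/2$.
\end{itemize}
Therefore $|G|\le C\kappa$, and $G$ is supported where (\ref{base}) holds. For a small constant $c_1$, both $\mu+c_1G$ and $\mu-c_1G$ are probability laws matched with $Y$ to order $k$.

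\emph{Step 3: the perturbation is visible in the sum.} The terms of (\ref{G}) with $l\ge1$ vanish when summed over $M_2,\dots,M_D$. Hence
\[
\Big|\sum_Me^{i\theta M_1}G(M)\Big|=n\kappa\,|e^{-i\theta}-1|^D\Big|\sum_{M_1}e^{i\theta M_1}\Psi_1\Big|\sum_{M_2,\dots,M_D}\Psi_2 .
\]
The first sum on the right has real part $\sum\chi(v_1)\cos^2\theta M_1\ge c\sqrt n$. The second is at least $cn^{(k-1)/2+D-k}$. Since $n\theta^D=1$ and $\kappa=n^{k/2-D}$, the product is at least a positive constant. So one of the laws $\mu\pm c_1G$ has $|Ee^{i\theta S}|\ge c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t4}(iv)]
Concatenate independent blocks of lengths $2^g$, for all large $g$. Take the blocks from part (i) with $d=k+1$, or from part (iii) with $d=D$. The resulting sequences are matched to order $k$, and in the second case the $Y_j$ are i.i.d.\ and centered.

Suppose some coupling had error $o(n^{1/d})$ almost surely. Then the differences of the block sums would be $o(2^{g/d})$ almost surely. By bounded convergence this contradicts (i), respectively (iii). The increments of $W$ over the blocks are centered normal variables, so the same argument applies to (\ref{asip}).
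\end{IEEEproof}

\section{Conclusion}

For fixed $k\ge2$, the mixed moments of degree at most $k$ in each variable determine a sum of $n$ uniformly bounded variables to within order $n^{1/(k+1)}$. If the moments factorize, they determine it to within order $n^{1/\lfloor4(k+1)/3\rfloor}$. Both orders are optimal, and both hold for the whole path up to a logarithmic factor. We have not optimized the constant in Theorem \ref{t1}. We also do not claim that the power $D/(D-1)$ in (\ref{tail2}) or the logarithmic factor in Theorem \ref{t3} is optimal.

\end{document}
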